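# A short proof of the limit theorem for accidental formal concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two training objects with unrelated causes may share attributes by chance, and the resulting formal concept may escape every counterexample. Vinogradov proved that, with $n$ random attributes of density $\sqrt{a/n}$ and $b\sqrt n$ counterexamples, this happens with limiting probability $1-e^{-a}-ae^{-a}[1-e^{-b\sqrt a}]$. We prove the theorem in a few lines. The two subtracted terms come from rejected intents with no attribute and with one attribute. A single union bound handles all larger intents.

**Keywords:** formal concept, random context, counterexample, overfitting, union bound

## 1 Introduction

When Formal Concept Analysis (FCA) [2] is used for learning, the attributes common to several training objects are proposed as a cause of a target property. The proposal is rejected if some counterexample has all these attributes.

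Suppose that two laptops have failed, one because of its battery and the other because of its disk. If both happen to be blue, then "blue" is proposed as a cause of failure, and any working blue laptop refutes it. If both also carry a sticker, a refutation needs a working laptop with both features. When features are rare, this is much harder to find.

Vinogradov [4] found the limiting probability that such an accidental concept survives random counterexamples. His proof writes the probability as the alternating sum

$$\sum_{j=0}^{m}\binom mj(-1)^j\,(1-p^2+p^{2+j})^n .$$

It then subtracts a common quantity from the $n$th powers, expands each difference asymptotically, and sums the expansions. Since $m$ grows with $n$, the last step needs control of the remainders uniformly in $j$.

The example suggests a shorter route. In the regime of the theorem there are enough counterexamples to refute a one-attribute coincidence with constant probability, but too few to refute a larger one. So only intents of size $0$ and $1$ need to be counted.

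## 2 Basic definitions of FCA

A **context** $(G,M,I)$ consists of a finite set $G$ of objects, a finite set $M$ of attributes, and a relation $I\subseteq G\times M$ recording which object has which attribute. For $A\subseteq G$, write $A'$ for the set of attributes shared by all members of $A$. For $B\subseteq M$, write $B'$ for the set of objects having all members of $B$. If $A'=B$ and $B'=A$, then $(A,B)$ is a **formal concept** with **extent** $A$ and **intent** $B$.

Here $G$ is the set of training objects, all of which have the target property. A **counterexample** is an additional object, described by a subset of $M$, which lacks that property. A concept is **rejected** if some counterexample has every attribute of its intent. Otherwise it **survives**.

## 3 Probabilistic model

We use the model of [4]. There are two training objects $o_1,o_2$ and $m\ge1$ counterexamples. The real causes of $o_1$ and $o_2$ are disjoint sets of **essential** attributes, and no other essential attributes occur in any object. There are also $n$ **accompanying** attributes. Each of the $m+2$ objects has each accompanying attribute with probability $p\in(0,1)$, and these $(m+2)n$ events are independent.

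The set $B=\{o_1,o_2\}'$ contains only accompanying attributes. We call $(\{o_1,o_2\},B)$ the **accidental concept**, and denote by $R$ the event that it is rejected. An empty intent is always rejected. Thus $1-\mathbf P(R)$ is the probability that an accidental concept with a two-element extent and a nonempty intent appears and has no counterexample.

Independence gives two facts.

**(i)** Each accompanying attribute belongs to $B$ with probability $p^2$, independently of the others.

**(ii)** Given $B$, each counterexample has all attributes of $B$ with probability $p^{|B|}$, independently of the others.

## 4 Main result

Since $m$ is an integer, we read the hypothesis $m=b\sqrt n$ of [4] as $m/\sqrt n\to b$. This covers any rounding.

**Theorem 1** (Vinogradov [4]). *Fix $a,b>0$. Let $n\to\infty$ with $p=\sqrt{a/n}$ and $m/\sqrt n\to b$. Then the probability that the accidental concept survives tends to*

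$$1-e^{-a}-ae^{-a}\left[1-e^{-b\sqrt a}\right].$$

*Proof.* Note that $p\to0$, $np^2=a$ and $mp\to b\sqrt a$. Split $R$ according to the size of $B$, and apply (i) and (ii).

An empty intent is always rejected, so

$$\mathbf P(R,\ |B|=0)=(1-p^2)^n\ \longrightarrow\ e^{-a}. \tag{1}$$

An intent with one attribute is rejected unless all $m$ counterexamples lack that attribute, so

$$\mathbf P(R,\ |B|=1)=np^2(1-p^2)^{n-1}\left[1-(1-p)^m\right]\ \longrightarrow\ ae^{-a}\left[1-e^{-b\sqrt a}\right]. \tag{2}$$

Any larger intent is contained in a given counterexample with probability at most $p^2$, so the union bound gives

$$\mathbf P(R,\ |B|\ge2)\le mp^2=(mp)\,p\ \longrightarrow\ 0. \tag{3}$$

The limits in (1) and (2) use only $(1-x)^{1/x}\to e^{-1}$ as $x\to0$. Subtracting the three probabilities from $1$ proves the theorem. □

The limit is positive, since it equals $e^{-a}(e^a-1-a)+ae^{-a-b\sqrt a}$ and $e^a>1+a$.

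*Remark 1.* The proof also gives a rate. Suppose that $m=b\sqrt n+O(1)$. From $\ln(1-x)=-x+O(x^2)$ we see that $(1-p^2)^n$ and $(1-p^2)^{n-1}$ are both $e^{-a}+O(n^{-1})$, and that $(1-p)^m=e^{-b\sqrt a}+O(n^{-1/2})$. Also $mp^2=O(n^{-1/2})$. By (1)–(3), the survival probability differs from its limit by $O(n^{-1/2})$.

*Remark 2.* As in [4], the theorem concerns one pair of training objects. Suppose that the context contains $s$ further training objects, whose accompanying attributes are generated in the same way. Each of them contains a given nonempty $B$ with probability at most $p$. Requiring the extent to be exactly $\{o_1,o_2\}$ therefore changes the probability by at most $sp$, and the limit is the same whenever $s=o(\sqrt n)$.

## Conclusions

Each term of the limit describes one way for the accidental concept to fail. With limiting probability $e^{-a}$ the two objects share nothing. With limiting probability $ae^{-a}[1-e^{-b\sqrt a}]$ they share exactly one attribute and a counterexample has it too. Larger coincidences survive with probability tending to $1$, which explains why no value of $b$ removes the overfitting.

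The model and the theorem are Vinogradov's, and so is the idea of conditioning on the size of the intent. Facts (i) and (ii) appear in Lemma 2 and in the proof of Lemma 3 of [4], where they lead to the alternating sum. The same independence computation underlies the formulas for the expected number of concepts in a random context given by Sakurai [3, Proposition 4.1] and Bodini [1, (3.1)], the latter crediting Emilion and Lévy. The factors $e^{-a}$ and $ae^{-a}$ are the first two cases of the classical Poisson limit for the binomial distribution. The contribution of this note is to use the bound (3) in place of the alternating sum, its expansion and its resummation.

Vinogradov later studied the rate of convergence [5], and no priority is claimed for the order $n^{-1/2}$ in Remark 1. He also surveyed the wider subject in [6]. I have not had access to the full texts of these two papers, so the comparison of proofs made here is with [4].
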